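# HOW THE SCORE FUNCTION LIMITS ROBUST FUNCTIONAL REGRESSION UNDER COVARIATE-DEPENDENT CENSORING

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the rate given by Chaib and Sellami for robust regression with censored mixing data survives when the censoring law depends arbitrarily on the regressor. Lifetimes are stopped at a horizon that is reached with probability bounded below. They have a bounded density between zero and that horizon, and are conditionally independent of censoring. The score is odd, monotone, bounded and Lipschitz. The only regularity in the regressor is a Hölder condition of order $b\le1$ on the expected score, at every location.

For a family of random curves with exponentially small balls, we show that the minimax risk equals a deconvolution modulus of the score, up to constants. It is never of smaller order than the square root of the rate available under independent censoring. For a design density bounded above and below on $[0,1]^\tau$, the risk has exact order $1/\log n$ for the scores $\tanh$ and $\arctan$. For a score with a singularity of order $m$, it is $n^{-\min\{b/(2b+\tau),\,b/(m\tau)\}+o(1)}$. The lower bounds hold for independent observations. The upper bounds hold under a pairwise bound on the design and α-mixing with exponent $\nu>4$; the last one also requires $\nu\ge6b/\tau$.

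2020 Mathematics Subject Classification: 62G08, 62G20, 62G35, 62N01.

Keywords and phrases: censored data, robust nonparametric regression, functional data, alpha-mixing dependence, minimax lower bound, deconvolution.

## 1. Introduction

Robust regression replaces the conditional mean by the zero of an expected score, and the choice of score normally affects constants only. Kernel M-estimators converge at one rate over wide classes of scores. See Collomb and Härdle [9] for vector regressors, Azzedine et al. [3] and Attouch et al. [2] for functional ones, and Lemdani and Ould Saïd [17] for censored responses.

Chaib and Sellami [7] treated censoring, mixing and a functional regressor together. They gave the rate $h^b+(\log n/n\phi_x(h))^{1/2}$, where $\phi_x$ is the small ball probability. Their weights come from a single marginal Kaplan-Meier curve, so the method is designed for censoring that does not depend on the regressor.

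When censoring does depend on it, the standard tool is the estimator of Beran [4]. It was analysed by Dabrowska [10] and Chen [8], and used under mixing by El Ghouch and Van Keilegom [12]. That theory asks the conditional laws of both lifetime and censoring time to be regular in the regressor. Without regularity, a pooled Kaplan-Meier curve can be badly biased (Bladt et al. [5]), and uniform consistency can be impossible with incomplete data (Robins and Ritov [19]). For treatment effects, Kennedy et al. [16] and Hou and Li [15] study minimax rates for a smooth target when the nuisance functions have a prescribed lower smoothness.

The rate theorem of [7] rests on a different kind of assumption: the expected score is Hölder in the regressor for a continuum of locations. This constrains only a convolution of the lifetime law. To our knowledge, it has not been determined what such an assumption is worth under covariate-dependent censoring.

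Let $X$ have law $\mu$ on a semi-metric space $(\mathcal E,d)$. Let $T\in[0,1]$ be a lifetime stopped at the horizon $1$, and let $C\ge0$ be a censoring time. We observe $(X_i,Y_i,\delta_i)_{i\le n}$, where $Y_i=\min(T_i,C_i)$ and $\delta_i=I(T_i\le C_i)$. Given a score $\psi$ and a point $x$, the target $\theta_x$ is the zero of $\Gamma(x,\cdot)$, where

$$\Gamma(u,t)=E[\psi(T-t)\mid X=u].$$

Put $S_u(y)=P(T\ge y\mid X=u)$ for $0<y\le1$, with $S_u(0)=S_u(0+)$, and put $\overline G_u(y)=P(C\ge y\mid X=u)$. Then

$$\Gamma(u,t)=\psi(-t)+\mathcal KS_u(t),\qquad \mathcal KU(t)=\int_0^1\psi'(y-t)U(y)\,dy.$$

Let $\mathcal U$ be the set of 1-Lipschitz functions from $[0,1]$ to $[-1,1]$. Our answer is expressed through

$$\omega(\eta)=\sup\Big\{\|U\|_\infty:\ U\in\mathcal U,\ \sup_{t\in\mathbb R}|\mathcal KU(t)|\le\eta\Big\}.\tag{1}$$

For the designs specified in Section 3, we show that covariate-dependent censoring costs a term $\omega(r^b)$. Here $r$ is roughly the smallest radius at which balls still contain data. Thus the score determines the rate. With the score $\tanh$ and one uniform real regressor, the rate falls from a power of $n$ to $1/\log n$, whatever the estimator.

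Several ideas are borrowed. Describing a risk by a modulus follows Donoho and Liu [11]. The contrast between singular and analytic kernels is familiar from deconvolution (Fan [13]), as is the order $\log\log n/\log n$ for a Gaussian kernel and bounded support (Wu and Yang [22]). Matching moments in sparsely occupied cells is used for variance estimation by Shen et al. [20] and Aronow and Lopatto [1]. Averages of stratified Kaplan-Meier curves appear in Murray and Tsiatis [18], and the exponentially small bias of such a curve is classical (Gill [14]).

Section 2 defines the estimator used for the upper bounds. Section 3 states the assumptions and results. After a short conclusion, Section 4 gives the proofs.

## 2. The Proposed Estimator

Write $B(x,h)=\{u:d(u,x)<h\}$ and $\phi_x(h)=\mu(B(x,h))$. Choose disjoint Borel *cells* $A_1,\dots,A_N\subset B(x,h)$ of diameter at most $r$. Choose integers $K,q\ge1$ with $2q\le\lfloor n/K\rfloor$. For $k\le K$, the $k$th *block* consists of the $q$ indices following $(k-1)\lfloor n/K\rfloor$. From each block we keep, for each cell, the first observation whose regressor lies in that cell, if there is one.

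Put $R=\lceil\sqrt K\rceil$ and $y_s=s/R$. Among the observations kept for $A_j$, let $n_{js}$ count those with $Y\ge y_{s-1}$. Let $d_{js}$ count those with $y_{s-1}\le Y<y_s$ and $\delta=1$. With $0/0=0$, define

$$\hat S_j(y)=\prod_{s\le l}\Big(1-\frac{d_{js}}{n_{js}}\Big)\quad(y_{l-1}\le y<y_l),\qquad \hat S=\frac1N\sum_{j=1}^N\hat S_j.$$

The function $\hat\Gamma_n(t)=\psi(-t)+\mathcal K\hat S(t)$ is the expected score of a law on $[0,1]$. Under A3 below, it is continuous and nonincreasing, with $\hat\Gamma_n(0)\ge0\ge\hat\Gamma_n(1)$. The estimator $\hat\theta_n$ is its smallest zero in $[0,1]$.

## 3. Assumptions and Main Results

Fix $x$, $\mu$, $\psi$ and constants $b\in(0,1]$, $L>0$, $\kappa\ge1$, $M\ge1$, $\nu>4$ and $0<a\le\min\{1/10,\psi(1/2)/4\}$. We write $c,c'$ for positive constants, and $\lesssim$, $\asymp$ for relations that hold up to constants. These constants never depend on $n$, on the tuning parameters, or on the particular model.

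**A1.** (i) The sequence $(X_i,Y_i,\delta_i)$ is strictly stationary, with strong mixing coefficients $\alpha(k)\le\kappa k^{-\nu}$.

(ii) For $i\ne j$ and every Borel set $E$, $P(X_i\in E,X_j\in E)\le\kappa\mu(E)^2$.

**A2.** For all $u,v\in\mathcal E$ and $t\in\mathbb R$, $|\Gamma(u,t)-\Gamma(v,t)|\le L\,d(u,v)^b$.

**A3.** The score $\psi$ is odd, nondecreasing, bounded, Lipschitz, and positive on $(0,\infty)$.

**A4.** $T$ and $C$ are independent given $X$. For every $u$, the function $S_u$ is $M$-Lipschitz on $[0,1]$, and $S_u(1)\ge a$ and $\overline G_u(1)\ge a$.

**A5.** For $t\in[0,1]$, $|\Gamma(x,t)|\ge a|t-\theta_x|$.

Let $\mathcal P$ be the set of models with $X\sim\mu$ that satisfy these conditions. The minimax risk is

$$\mathcal R_n=\inf_{\tilde\theta}\sup_{\mathcal P}E|\tilde\theta-\theta_x|.$$

The lower bounds need a condition on the design.

**B1.** There are an integer $Q$ and a function $\bar\phi$ with the following property. For each $r\in(0,1)$ there are finitely many functions $\chi_i\ge0$ such that

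$$\sum_i\chi_i=1,\qquad\sum_i|\chi_i(u)-\chi_i(v)|\le Q\,d(u,v)/r.$$

The sets $O_i=\{\chi_i>0\}$ satisfy $\mu(O_i)\le\bar\phi(r)$. They can be given colours $1,\dots,Q$ so that sets of the same colour are disjoint.

**Remark 3.1.** No continuity of $u\mapsto\overline G_u$ is assumed, and $T$ may have an atom at zero. In [7], A1(ii) is required only for balls centred at $x$, and A2 only near $x$ and for $t$ in a compact set. Our lower bounds hold a fortiori under those weaker conditions. Our upper bounds use the conditions as stated here.

We single out two kinds of score.

- A score has *order* $m\ge2$ if its distributional derivative $\psi^{(m)}$ is an integrable function plus a nonzero finite combination of Dirac masses. Huber's score has order 2, and $y/(1+|y|)$ has order 3.
- A score is of *analytic type* if $\psi'$ extends to a bounded holomorphic function on a strip around $\mathbb R$, and $\widehat{\psi'}(s)\ge ce^{-c'|s|}$ for all real $s$. Examples are $\tanh$ and $\arctan$, for which $\widehat{\psi'}(s)$ equals $\pi s/\sinh(\pi s/2)$ and $\pi e^{-|s|}$.

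**Proposition 3.1.** *Under* A3, *as* $\eta\to0$,

$$\sqrt\eta\ \lesssim\ \omega(\eta)\ \lesssim\ \frac{\log\log(1/\eta)}{\log(1/\eta)}.\tag{2}$$

*A score of order $m$ has $\omega(\eta)\asymp\eta^{1/m}$. A score of analytic type has $\omega(\eta)\asymp1/\log(1/\eta)$. The Gaussian score $2\Phi-1$, where $\Phi$ is the standard normal distribution function, attains the right side of* (2).

The next two theorems bound the risk from above and below by this modulus.

**Theorem 3.1.** *Assume* A1-A5, *and let $p\le\mu(A_j)\le\kappa'p$ for all $j$, with $p>0$ and $\kappa'$ fixed. Then $E|\hat\theta_n-\theta_x|\lesssim h^b+\Delta_n$, where*

$$\Delta_n=\omega(r^b)+\frac1{\sqrt{KqNp}}+\frac1{\sqrt K}+(q-1)p+e^{-a^2Kqp/2}+K\Big(\frac Kn\Big)^{\nu/2}.$$

*If $\overline G_u$ does not depend on $u$, the term $\omega(r^b)$ can be omitted.*

**Theorem 3.2.** *Assume* A3 *and* B1. *Let $J\ge1$ be an integer, and if $J\ge2$ assume that $\psi$ has finite order. There are $c,r_0>0$ such that, whenever*

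$$r\le r_0\quad\text{and}\quad Qn^{J+1}\bar\phi(r)^J\le\tfrac12,\tag{3}$$

*every estimator $\tilde\theta$ satisfies*

$$\sup_{\mathcal P}P\big(|\tilde\theta-\theta_x|\ge c\,\omega(r^b)\big)\ge\tfrac14.$$

*The supremum may be restricted to i.i.d. models with continuous censoring laws.*

To compare these bounds, consider the random curves

$$X=\sum_{j\ge1}\varrho_j\xi_je_j.\tag{4}$$

Here $\varrho_j\downarrow0$, the $\xi_j$ are independent Bernoulli$(1/2)$ variables, and the $e_j$ are continuous functions with disjoint supports and supremum norm one. Let $\mathcal E$ be the set of these curves, with the supremum distance. The distance between two curves is $\varrho_j$, where $j$ is the first index at which they differ. Distinct balls of radius $r$ are therefore at least $r$ apart, and their indicators satisfy B1 with $\bar\phi=\phi_x$.

We consider two types of design.

**(E)** The curves (4) with $\varrho_j=j^{-1/\gamma}$, $\gamma>0$. Then $\phi_x(r)=2^{-\lfloor r^{-\gamma}\rfloor}$.

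**(F)** Either the curves (4) with $\varrho_j=2^{-j/\tau}$, $\tau>0$, or $\mathcal E=[0,1]^\tau$ with a density between two positive constants. Then $\phi_x(r)\asymp r^\tau$, and B1 holds with $\bar\phi(r)\asymp r^\tau$. On the cube, use tensor products of hat functions, coloured by the parities of their nodes.

**Theorem 3.3.** *Assume* A3, *and let $n\to\infty$.*

(i) *For design* (E) *and every score,*

$$\mathcal R_n\asymp\omega\big((\log n)^{-b/\gamma}\big).$$

*This is $(\log n)^{-b/(m\gamma)}$ for a score of order $m$, and $1/\log\log n$ for a score of analytic type.*

(ii) *For design* (F), *$\mathcal R_n\asymp1/\log n$ for scores of analytic type. Every score has $\mathcal R_n\lesssim\log\log n/\log n$, and the Gaussian score attains this order.*

(iii) *For design* (F), *a score of order $m$ and $\nu\ge6b/\tau$, we have for every $\varepsilon>0$*

$$n^{-\frac b{2b+\tau}}+n^{-\frac b{m\tau}-\varepsilon}\ \lesssim\ \mathcal R_n\ \lesssim\ n^{-\frac b{2b+\tau}}+\Big(\frac{\log n}n\Big)^{\frac b{m\tau}}.$$

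(iv) *On the subclass where $\overline G_u$ does not depend on $u$, the minimax risk for every score is $O((\log n)^{-b/\gamma})$ for* (E). *It is $O(n^{-b/(2b+\tau)})$ for* (F) *when $\nu\ge6b/\tau$.*

In (iii), the classical rate is retained if $(m-1)\tau<2b$, and a power of $n$ is lost if $(m-1)\tau>2b$. In (i), by (2), no score satisfying A3 has a better rate than Huber's. Part (iv) shows that these losses come from the dependence of the censoring on the regressor.

## Conclusion

The rate of [7] cannot in general be extended to conditionally independent censoring under the same kind of smoothness assumption. A smoother score makes A2 say less about the lifetime law. This does not affect the rate under independent censoring, but covariate-dependent censoring turns the unconstrained oscillations of that law into an unavoidable error.

We have not determined the factor $n^{o(1)}$ in Theorem 3.3(iii), and we claim no matching lower bound for Gaussian process regressors. The lower bounds are minimax statements, so the unfavourable model may change with $n$. Their censoring densities are not uniformly bounded, and imposing such a bound may change the rates.

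## 4. Auxiliary Results and Proofs

We use two facts repeatedly. First, scaling $U$ in (1) gives $\omega(c\eta)\le c\,\omega(\eta)$ for $c\ge1$. Second, $\mathcal K$ is convolution with the even integrable function $\psi'$, and this convolution is *injective* on compactly supported distributions. Indeed, their Fourier transforms are entire, and $\widehat{\psi'}$ does not vanish near zero.

**Proof of Proposition 3.1.** *Lower bounds.* Let $\Lambda(y)=\min(y,s-y)_+$ and $(j+1)s\le1$. The function

$$U=\binom j{\lfloor j/2\rfloor}^{-1}\sum_{i=0}^j(-1)^{j-i}\binom ji\Lambda(\cdot-is)$$

lies in $\mathcal U$ and has $\|U\|_\infty=s/2$. If $\nabla_s$ denotes the forward difference of step $s$, then

$$|\mathcal KU(t)|\le\int\Lambda(y)\,|\nabla_s^j\psi'(y-t)|\,dy.\tag{5}$$

We bound (5) in four cases.

- For any score, $j=0$ gives $O(s^2)$.
- For order $m$, take $j=m-1$. Since $\|\nabla_s^{m-1}\psi'\|_1\le s^{m-1}\|\psi^{(m)}\|_{TV}$, we get $O(s^m)$.
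- For analytic type, Cauchy's estimate gives $\|\psi^{(j+1)}\|_\infty\lesssim j!\,\rho^{-j}$ for some $\rho\in(0,1]$. With $s=\rho/(2j+2)$ we get $O(2^{-j})$.
- For the Gaussian score, Fourier inversion gives $\|\psi^{(j+1)}\|_\infty\lesssim j^{j/2}$. With $s=1/(j+1)$ we get $O(j^{-j/2})$.

Choosing $s$ or $j$ so that these quantities are at most $\eta$ proves all the lower bounds.

*Logarithmic upper bounds.* Let $U\in\mathcal U$ satisfy $\|\mathcal KU\|_\infty\le\eta$, and put $\epsilon=\sqrt\eta$. Integrate $\mathcal KU(t)$ against $e^{ist-\epsilon|t|}$. Since $|e^{-\epsilon|y+z|}-e^{-\epsilon|z|}|\le\epsilon$ for $y\in[0,1]$, we obtain

$$|\hat U(s)k_\epsilon(s)|\le2\eta/\epsilon+\epsilon\|\psi'\|_1\lesssim\sqrt\eta,\qquad k_\epsilon(s)=\int\psi'(z)e^{isz-\epsilon|z|}dz.$$

The function $k_\epsilon$ is the convolution of $\widehat{\psi'}$ with a Cauchy density of scale $\epsilon$, and it converges uniformly to $\widehat{\psi'}$. For small $\eta$, it follows that $|\hat U|\lesssim\sqrt\eta$ on a fixed interval $[-s_0,s_0]$ with $0<s_0\le1$. For analytic type, it also follows that $|\hat U(s)|\lesssim\sqrt\eta\,e^{c'|s|}$ for all $s$.

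Fix $y_*\in[0,1]$, $\xi\in(0,1]$ and an odd integer $j$. With $T_j$ the Chebyshev polynomial, set

$$v(y)=\frac{\sin\xi(y-y_*)}{\sin\xi},\qquad f=\Big(\frac{T_j(v)}v\Big)^4.$$

On $[0,1]$ we have $|y-y_*|\le|v|\le\min(1,2|y-y_*|)$. Also $|T_j(v)/v|\le\min(j,1/|v|)$, and $|T_j(v)/v|\ge2j/\pi$ when $|v|\le1/j$. Hence

$$\int_0^1f\gtrsim j^3,\qquad\int_0^1|y-y_*|f\lesssim j^2.$$

The absolute values of the coefficients of $T_j$ sum to at most $3^j$. So $f$ is an exponential sum with frequencies in $[-4j\xi,4j\xi]$ and absolute coefficient sum at most $(6/\xi)^{4j}$. Comparing $U(y_*)$ with $\int_0^1 Uf/\int_0^1 f$ gives

$$|U(y_*)|\lesssim j^{-1}+(6/\xi)^{4j}\sup_{|s|\le4j\xi}|\hat U(s)|.$$

For a general score, take $\xi=s_0/(4j)$ and $j\sim c\log(1/\eta)/\log\log(1/\eta)$. For analytic type, take $\xi=1$ and $j\sim c\log(1/\eta)$. If $c$ is small, the second term is negligible in both cases.

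*Upper bound for order $m$.* Let $V$ be continuous on $\mathbb R$ and zero outside $[0,1]$. Let $\Pi$ be a polynomial of degree at most $m-2$, restricted to $[0,1]$. Define

$$\mathcal A(V,\Pi)(t)=\psi'*(V^{(m-1)}+\Pi)(t)=(-1)^{m-1}\int V(t+z)\,\psi^{(m)}(dz)+\mathcal K\Pi(t).$$

If this vanishes, injectivity gives $V^{(m-1)}+\Pi=0$. Testing against polynomials of degree at most $m-2$ gives $\Pi=0$, and then $V=0$. We claim that in fact

$$\|V\|_\infty+\|\Pi\|_\infty\lesssim\|\mathcal A(V,\Pi)\|_\infty.\tag{6}$$

The atoms of $\psi^{(m)}$ contribute $\mathcal A_0V=\sum_ic_iV(\cdot+z_i)$, where $z_1>z_2>\cdots$ and $c_1\ne0$. We have

$$c_1V(y)=\mathcal A_0V(y-z_1)-\sum_{i\ge2}c_iV(y-z_1+z_i).$$

After a bounded number of iterations, all arguments of $V$ on the right are negative. Thus $\|V\|_\infty\lesssim\|\mathcal A_0V\|_\infty$.

The integrable part of $\psi^{(m)}$ maps bounded sets of functions $V$ to equicontinuous sets that vanish uniformly at infinity. It is therefore a compact operator. If (6) failed, there would be pairs $(V_i,\Pi_i)$ of norm one with $\mathcal A(V_i,\Pi_i)\to0$. Along a subsequence, $\Pi_i$ and the compact part would converge. Then $\mathcal A_0V_i$, and hence $V_i$, would converge too. The limit would be a nonzero element of the kernel of $\mathcal A$, which is impossible. This proves (6).

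Now let $U\in\mathcal U$ satisfy $\|\mathcal KU\|_\infty\le\eta$. Let $\Pi$ be its $L^2[0,1]$ projection on polynomials of degree at most $m-2$. The $(m-1)$-fold primitive $V$ of $U-\Pi$ vanishes outside $[0,1]$, and $\mathcal A(V,\Pi)=\mathcal KU$. Average $U$ against a rescaled smooth probability density on a subinterval of length $s$ containing $y_*$. Integration by parts and (6) give $|U(y_*)|\lesssim s+\eta s^{1-m}$. Take $s=\eta^{1/m}$. □

The first lemma bounds the effect of pooling within one cell $A$. Let $P_A$ be the law of $(Y,\delta)$ given $X\in A$, and let $S_A=E[S_X\mid X\in A]$.

**Lemma 4.1.** *Assume* A2-A4. *Let $P'$ be a probability with $(1-\epsilon)P'\le P_A$, where $0\le\epsilon\le a^2/2$. Put*

$$\lambda_s=P'(y_{s-1}\le Y<y_s,\ \delta=1)/P'(Y\ge y_{s-1}).$$

*Then, for $1\le l\le R$,*

$$\Big|\prod_{s\le l}(1-\lambda_s)-S_A(y_l)\Big|\lesssim\omega(r^b)+\epsilon+R^{-1}.$$

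*The term $\omega(r^b)$ can be omitted if $\overline G_u$ does not depend on $u$.*

**Proof.** For $u,v\in A$ we have $(S_u-S_v)/M\in\mathcal U$. By A2, it follows that $\|S_u-S_A\|_\infty\lesssim\omega(r^b)$.

Let $g=E[\overline G_X\mid X\in A]$ and $H(y)=P'(Y\ge y)$. Let $e$ be the density on $(0,1)$ of $P'(Y\in dy,\delta=1)$. The total variation distance between $P'$ and $P_A$ is at most $\epsilon$, and $P'\le2P_A$. So $H\ge a^2/2$ and $e\le2M$. For $0<y<y'\le1$,

$$H(y)-g(y)S_A(y)=E[\overline G_X(S_X-S_A)(y)\mid X\in A]+O(\epsilon),$$

$$\int_y^{y'}(e+gS_A')=-E\Big[\int_y^{y'}\overline G_X\,d(S_X-S_A)\ \Big|\ X\in A\Big]+O(\epsilon).$$

Put $w=\omega(r^b)+\epsilon$. Both expressions are $O(w)$; for the second, integrate by parts and use the monotonicity of $\overline G_X$. Both expectations vanish if $\overline G_u$ does not depend on $u$.

Since $1/H$ is monotone and bounded, and $gS_A\ge a^2$,

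$$\sum_{s=2}^l\lambda_s=\int_{y_1}^{y_l}\frac eH+O(R^{-1})=-\int_{y_1}^{y_l}\frac{gS_A'}H+O(w+R^{-1})=\log\frac{S_A(y_1)}{S_A(y_l)}+O(w+R^{-1}).$$

For $s\ge2$ we have $\lambda_s\lesssim1/R$, so replacing these factors $1-\lambda_s$ by $e^{-\lambda_s}$ changes the product by $O(1/R)$. Finally, $1-\lambda_1=S_A(y_1)+O(\epsilon+R^{-1})$. □

**Lemma 4.2.** *Under the assumptions of Theorem* 3.1, *let $\bar S=N^{-1}\sum_jS_{A_j}$. Then $E(\hat S(y)-\bar S(y))^2\lesssim\Delta_n^2$, uniformly in $y\in[0,1)$. The term $\omega(r^b)$ can be omitted as in Lemma* 4.1.

**Proof.** *Selection.* Fix a cell $A$. The sub-probability law of the pair $(Y,\delta)$ kept from one block is at most $q\mu(A)P_A$. By A1(ii) and Bonferroni's inequality, its mass is $(1-\epsilon)q\mu(A)$, where $0\le\epsilon\le\kappa(q-1)\mu(A)/2$. We may assume $\epsilon\le a^2/2$ for every cell, since otherwise $\Delta_n\gtrsim1$. The normalized law $P'$ then satisfies Lemma 4.1. Moreover, a block supplies the cell with an observation having $Y=1$ with probability at least $p_*=a^2qp/2$.

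*Removal of dependence.* Let $V_{kj}$ record whether block $k$ supplies an observation to cell $j$ and, if it does, its time bin and indicator. The value $Y=1$ is treated as a separate bin. Then $(V_{kj},V_{kj'})$ takes at most $(2R+2)^2$ values.

If $V$ takes $l$ values and $\mathcal F$ is a σ-field, then

$$\tfrac12\sum_vE|P(V=v\mid\mathcal F)-P(V=v)|\le l\,\alpha(\mathcal F,\sigma(V)).$$

Blocks are at least $n/(4K)$ apart. By induction on $k$, the law of $(V_{kj},V_{kj'})_{k\le K}$ is therefore within $O(KR^2(K/n)^\nu)$, in total variation, of its law under independent blocks. The quantity $(\hat S-\bar S)^2(y)$ is an average of bounded terms that each involve two cells. At a cost $O(K^2(K/n)^\nu)$, we may thus assume that the blocks are independent.

*Bias.* Drop the cell index. Given which blocks supply an observation and all outcomes before $y_{s-1}$, the count $d_s$ is binomial with parameters $(n_s,\lambda_s)$. If $d_s/n_s$ is replaced by $\lambda_s$ whenever $n_s=0$, the product has expectation exactly $\prod_{s\le l}(1-\lambda_s)$. This replacement occurs with probability at most $e^{-Kp_*}$. Lemma 4.1 now bounds the bias by $O(\Delta_n)$.

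*Variance.* Add one observation to a cell with counts $(n_s,d_s)$, and let $n_{R+1}$ count the values $Y=1$. The product changes by at most

$$\sum_{s:\,d_s\ge1}\frac{d_s}{n_s(n_s+1)}+\frac1{n_{R+1}+1}\le\frac2{n_{R+1}+1}.$$

Indeed, $d_s\le n_s-n_{s+1}$, so each summand is at most $(n_{s+1}+1)^{-1}-(n_s+1)^{-1}$.

With block $k$ deleted, $n_{R+1}$ is binomial with $K-1$ trials and success probability at least $p_*$. It is independent of that block, and

$$E(n_{R+1}+1)^{-2}\le2E\frac1{(n_{R+1}+1)(n_{R+1}+2)}\le\frac2{(Kp_*)^2}.$$

Let $Z$ be the number of regressors in block $k$ that lie in $\bigcup_jA_j$. By A1(ii), $EZ^2\lesssim qNp+(qNp)^2$.

The Efron-Stein inequality [6, Theorem 3.1] says that a function $f$ of independent variables satisfies $\operatorname{Var}f\le\sum_kE(f-f_k)^2$ whenever $f_k$ does not depend on the $k$th variable. Together with the Cauchy-Schwarz inequality, it gives

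$$\operatorname{Var}\hat S(y)\le\frac K{N^2}\,\frac{8\,EZ^2}{(Kp_*)^2}\lesssim\frac1{KqNp}+\frac1K.\qquad□$$

**Proof of Theorem 3.1.** By A2, $|\psi(-t)+\mathcal K\bar S(t)-\Gamma(x,t)|\le Lh^b$. Lemma 4.2 and Minkowski's inequality give

$$\sup_tE(\hat\Gamma_n(t)-\Gamma(x,t))^2\lesssim(h^b+\Delta_n)^2.$$

If $\hat\theta_n\ge\theta_x+s$, then $\hat\Gamma_n(\theta_x+s)\ge0$, whereas $\Gamma(x,\theta_x+s)\le-as$ by A5. The other tail is treated in the same way. Hence

$$P(|\hat\theta_n-\theta_x|\ge s)\lesssim\min\{1,(h^b+\Delta_n)^2/s^2\}.$$

Integrating in $s$ completes the proof. □

We turn to the lower bounds. All models below are i.i.d., so A1 holds. They are perturbations of

$$S^\circ(y)=3/4-y/2,$$

which describes a law symmetric about $1/2$. Each will satisfy

$$\tfrac14\le-S_u'\le1,\qquad S_u(0)\le1,\qquad S_u(1)\ge\tfrac1{10},\qquad\overline G_u(1)\ge\tfrac1{10}.\tag{7}$$

The remaining censoring mass is spread continuously beyond 1. Condition (7) gives A4. It also gives A5, because for $0\le t<t'\le1$,

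$$\Gamma(x,t)-\Gamma(x,t')\ge\frac14\int_t^{t'}\{\psi(1-z)+\psi(z)\}\,dz\ge\frac{\psi(1/2)}4(t'-t).$$

Since $\Gamma(x,\cdot)$ is also Lipschitz, $\theta_x-1/2$ has the same sign and order of magnitude as

$$\Gamma(x,1/2)=\mathcal K(S_x-S^\circ)(1/2).\tag{8}$$

In these models, the law of $(Y,\delta)$ given $X=u$ is an affine function of the pair

$$H=S_u\overline G_u,\qquad e=-S_u'\overline G_u.$$

It has masses $1-H(0)$ and $H(1)$ at the endpoints. On $(0,1)$ it has density $e$ for $\delta=1$ and density $-H'-e$ for $\delta=0$.

**Lemma 4.3.** *Assume* B1 *and* (3). *Consider two priors on i.i.d. models in $\mathcal P$. Suppose that their averaged conditional laws of $(Y_l,\delta_l)_{l\le n}$ given $(X_l)_{l\le n}$ agree whenever each $O_i$ contains at most $J$ regressors. Suppose also that every value of $\theta_x$ under one prior exceeds every value under the other by at least $2\Delta$. Then every estimator satisfies $\sup P(|\tilde\theta-\theta_x|\ge\Delta)\ge1/4$, the supremum being over the models of the two priors.*

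**Proof.** Since $\sum_i\mu(O_i)\le Q$, the probability that some $O_i$ contains more than $J$ regressors is at most $\sum_i(n\mu(O_i))^{J+1}\le1/2$. The two mixtures are thus within $1/2$ in total variation. The error probabilities of any test between them sum to at least $1/2$. Apply this to the test that compares $\tilde\theta$ with the midpoint of the gap. □

**Proof of Theorem 3.2 for $J=1$.** Put $\eta=c_0r^b$, with $c_0$ small, and $w=\omega(\eta)\asymp\omega(r^b)$. By compactness, the supremum in (1) is attained at some $U$. Since $\psi'$ is even, we may reflect $U$ about $1/2$ and change its sign. So we may assume $U(y_*)=w$ for some $y_*\le1/2$.

By (2), $w\to0$ and $\eta/w\to0$ as $r\to0$. We also have

$$\sup_{z\in[0,1]}\Big|\int_z^1\psi'(y-\tfrac12)U(y)\,dy\Big|=o(w).\tag{9}$$

To see this, note that every weak-* limit point of $U/w$ in $L^\infty[0,1]$ is annihilated by $\mathcal K$, and hence is zero. The test functions in (9) form a compact subset of $L^1$, so the convergence is uniform over them.

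*First prior.* Let the $\vartheta_i$ be independent and uniform on $[0,1]$, and define

$$\zeta(u)=\cos\Big(2\pi\sum_i\min\{1,Q\chi_i(u)\}\,\vartheta_i\Big).$$

At every $u$, one of the coefficients equals one. So $E\zeta(u)=0$ and $E\zeta(u)^2=1/2$. The values of $\zeta$ at points no two of which share a set $O_i$ are independent.

Let $\Theta$ be the uniform distribution function on $[y_*,y_*+w/2]$, an interval on which $U\ge w/2$. Set

$$S_u=S^\circ+\zeta(u)U/8,\qquad\overline G_u=1-(1+\zeta(u))\Theta/4.$$

Then (7) holds. By B1,

$$|\Gamma(u,t)-\Gamma(v,t)|\lesssim\eta\min\{1,d(u,v)/r\}\le c_0\,d(u,v)^b,$$

so A2 holds when $c_0$ is small. By (8), $\theta_x=1/2+O(\eta)$.

Put $g=1-\Theta/4$ and $\beta=\Theta/(64g)$. The function $\beta$ increases from $0$ to $1/48$. At every $u$, the prior means of $H$ and $e$ are

$$g(S^\circ-\beta U)\qquad\text{and}\qquad g(\tfrac12+\beta U').\tag{10}$$

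*Second prior.* This consists of one model, whose conditional laws do not depend on $u$:

$$S^*=(S^\circ-\beta U)e^Z,\qquad\overline G^*=ge^{-Z},\qquad Z(y)=\int_0^y\frac{U\,d\beta}{S^\circ-\beta U}.$$

The function $Z$ is nondecreasing. After $y_*+w/2$ it is constant, with a value in $[w/96,w/11]$. Differentiation gives $-(S^*)'=(\frac12+\beta U')e^Z$. Hence (7) holds, and the pair $(H,e)$ of this model is exactly (10). The two priors therefore satisfy the first hypothesis of Lemma 4.3 with $J=1$.

Finally, $S^*-S^\circ\ge-\beta U+Z/5$. Writing $\beta(y)=\int_0^yd\beta$ and using (9), we get

$$\mathcal K(S^*-S^\circ)(\tfrac12)\ge\frac w{480}\{\psi(\tfrac12)-\psi(\tfrac w2)\}-o(w).$$

For small $r$, the targets under the two priors are thus separated by a multiple of $w$. Lemma 4.3 applies. □

For $J\ge2$ we need observed laws that are affine in an integer label, while the target depends essentially on the parity of that label. For $z\in\{0,\dots,J+1\}$ and $k\in\{1,\dots,Q\}$, put

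$$D_{k,z}(\sigma)=1-\frac{z+1}{2Q(J+2)}(\sigma-k+1)^{m+1},\qquad k-1\le\sigma\le k.$$

**Lemma 4.4.** *For each $k$, there is a Lipschitz map $s\mapsto g_{k,s}$ from a neighbourhood of zero into the continuous functions on $[k-1,k]$, with $g_{k,0}=0$, such that*

$$W_{k,z,s}(\sigma)=\exp\Big(-\int_{k-1}^\sigma\frac{g_{k,s}}{D_{k,z}}\Big)$$

*satisfies, for every $z$,*

$$W_{k,z,s}(k)=e^{(-1)^zs},\qquad\int_{k-1}^k\sigma^l\,dW_{k,z,s}(\sigma)=0\quad(1\le l\le m).$$

**Proof.** The functions $\sigma^l/D_{k,z}(\sigma)$, for $0\le l\le m$ and $0\le z\le J+1$, are linearly independent. Indeed, suppose $\sum_z\Pi_z/D_{k,z}=0$ with $\deg\Pi_z\le m$. Each $D_{k,z}$ has $m+1$ distinct complex zeros, shared with no other $D_{k,z'}$. The polynomial $\Pi_z$ must vanish at all of them, so it is zero.

On the span of these functions, consider the smooth map

$$g\longmapsto\Big(\int_{k-1}^k\sigma^l\,d\exp\Big\{-\int_{k-1}^\sigma g/D_{k,z}\Big\}\Big)_{l,z}.$$

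It sends zero to zero. Its derivative there is minus the Gram matrix of the functions above, which is invertible. Let $g_{k,s}$ be the local inverse evaluated at the vector with entries $e^{(-1)^zs}-1$ for $l=0$, and zero for $l\ge1$. □

**Proof of Theorem 3.2 for $J\ge2$.** Let $m$ be the order of $\psi$. Put $\ell=r^{b/m}\asymp\omega(r^b)$, and take $r$ so small that $Q\ell\le1/2$. Extend $D_{k,z}$ and $W_{k,z,s}$ continuously by constants on both sides of $[k-1,k]$.

*The models.* Give each set $O_i$ a label $z_i\in\{0,\dots,J+1\}$. If $u$ lies in a set $O_i$ of colour $k$, put $z(k,u)=z_i$ and $s(k,u)=c_0\ell\chi_i(u)$, where $c_0$ is small. If it lies in no set of colour $k$, put both equal to zero. Define

$$D_u(y)=\prod_{k=1}^QD_{k,z(k,u)}(y/\ell),\qquad W_u(y)=\prod_{k=1}^QW_{k,z(k,u),s(k,u)}(y/\ell),$$

$$S_u=S^\circ W_u,\qquad\overline G_u(y)=e^{-y}D_u(y)/W_u(y).$$

The function $D_u$ decreases from 1 to a value at least $1/2$. Also $|(\log W_u)'|\lesssim c_0$. For small $c_0$, the function $\overline G_u$ is therefore decreasing, and (7) holds.

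*The priors.* Take the labels independent, with probabilities $2^{-J}\binom{J+1}z$. Under the first prior, $z$ ranges over the even values. Under the second, it ranges over the odd values. These two laws have the same moments up to order $J$, since $\sum_z(-1)^z\binom{J+1}zz^l=0$ for $0\le l\le J$.

*Verification of A2.* Since $\sum_ks(k,u)=c_0\ell$, we have $W_u=e^{\pm c_0\ell}$ on $[Q\ell,1]$ for every $u$. The sign is determined by the prior. On each interval $[(k-1)\ell,k\ell]$ only one factor of $W_u$ varies. Lemma 4.4 thus gives $\int y^l\,dW_u=0$ for $1\le l\le m$.

It follows that $W_u-W_v$ is supported in $[0,Q\ell]$ and is orthogonal to polynomials of degree at most $m-1$. As $S^\circ$ is affine, $S_u-S_v$ is orthogonal to those of degree at most $m-2$. Integrating by parts $m-1$ times yields

$$\|\mathcal K(S_u-S_v)\|_\infty\le\|\psi^{(m)}\|_{TV}(Q\ell)^{m-1}\|W_u-W_v\|_\infty.$$

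We also have

$$\|W_u-W_v\|_\infty\lesssim c_0\ell\sum_i|\chi_i(u)-\chi_i(v)|.$$

To see this, treat each colour separately. If $u$ and $v$ lie in the same set of that colour, use the Lipschitz dependence on $s$. Otherwise, compare each of the two factors with 1. By B1,

$$\|\mathcal K(S_u-S_v)\|_\infty\lesssim c_0r^b\min\{1,d(u,v)/r\},$$

which gives A2 for small $c_0$.

*Equality of the mixtures.* At $u$ we have $H=e^{-y}S^\circ D_u$. On the $k$th interval, the density of uncensored observations is

$$\frac H{2S^\circ}+\frac1\ell\,g_{k,s(k,u)}(y/\ell)\,\frac H{D_{k,z(k,u)}(y/\ell)}.$$

Beyond $Q\ell$ only the first term is present. The function $g_{k,s}$ does not depend on the labels, and the last denominator cancels a factor of $H$. So the observed law at $u$ is affine in each $z_i$ with $u\in O_i$, and does not involve the other labels.

If each $O_i$ contains at most $J$ regressors, the conditional law of the sample is a polynomial of degree at most $J$ in each label. Its averages under the two priors then coincide.

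*Separation.* By (8),

$$\Gamma(x,\tfrac12)=(e^{\pm c_0\ell}-1)\int_{Q\ell}^1\psi'(y-\tfrac12)S^\circ(y)\,dy+O(\ell^2).$$

The integral is at least $\psi(1/2)/4$. For small $r$, the targets under the two priors are separated by a multiple of $\ell$. Lemma 4.3 completes the proof. □

**Proof of Theorem 3.3.** *Parts* (i) *and* (ii). Use the single cell $B(x,h)$, with $r=2h$, $q=1$ and $K=\lfloor\sqrt n\rfloor$. If $\phi_x(h)\ge n^{-1/4}$, Theorem 3.1 gives

$$\mathcal R_n\lesssim h^b+\omega(h^b)+n^{-1/8}.$$

Take $h=(\frac14\log_2n)^{-1/\gamma}$ for (E), and a suitable $h\asymp n^{-1/(4\tau)}$ for (F).

For the lower bounds, apply Theorem 3.2 with $J=1$. Take $r=(3\log_2n)^{-1/\gamma}$ for (E) and $r=n^{-3/\tau}$ for (F). Proposition 3.1 and the scaling property of $\omega$ give (i) and (ii).

*Upper bound in* (iii). Put $\epsilon_n=n^{-b/(2b+\tau)}$ and choose

$$h=\epsilon_n^{1/b},\qquad K=\lceil\epsilon_n^{-2}\rceil,\qquad q=\lfloor n/(2K)\rfloor,\qquad r^\tau=c_1\log n/n,$$

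with $c_1$ large. As cells, take the grid cubes of diameter $r$ inside $B(x,h)$ or, for the curves, the balls of radius $r$ inside it. Then $p\asymp r^\tau$, $Np\asymp h^\tau$ and $Kq\asymp n$. Consequently,

$$(KqNp)^{-1/2}\asymp\epsilon_n,\qquad qp\lesssim\epsilon_n^2\log n,\qquad e^{-a^2Kqp/2}\le n^{-1},\qquad K(K/n)^{\nu/2}\asymp\epsilon_n^{\nu\tau/(2b)-2}\le\epsilon_n.$$

Theorem 3.1 and Proposition 3.1 give the upper bound.

*Lower bound in* (iii). Condition (3) holds with $r=cn^{-(1+1/J)/\tau}$ for small $c$. Taking $J$ large gives the term $n^{-b/(m\tau)-\varepsilon}$.

The other term follows from the classical two-point argument (Stone [21]). Without censoring, compare $S_u=S^\circ$ with

$$S_u=S^\circ+c\,h^b\,(1-d(u,x)/h)_+,$$

where $h$ is as above. For small $c$, both models belong to $\mathcal P$. By (8), their targets differ by a multiple of $\epsilon_n$. Only the two endpoint masses change, so the $\chi^2$ divergence for one observation is at most $8c^2h^{2b}\phi_x(h)\lesssim c^2/n$. For small $c$, the two sample laws are within $1/2$ in total variation. Hence $\mathcal R_n\gtrsim\epsilon_n$.

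*Part* (iv). Use the tuning of (i) for (E) and that of (iii) for (F), together with the last sentence of Theorem 3.1. □
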